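# A Hardy space limit for data fusion using weakly aligned sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gilbert, Duan and Luedtke showed that a data source can improve efficiency when its density ratio to the target is known only up to finitely many parameters. We determine how large this improvement can be when the outcome lies in $[0,1]$, its conditional density is bounded above and below, and each log weight function is a polynomial in the outcome alone. We minimize the efficiency bound over the number of sources and over their sample shares, covariate distributions and polynomials. With known coefficients, the smallest standard error is the $L^1$ norm of the gradient. With unknown coefficients, it is that norm plus the Hardy $H^1$ norm of a covariate average of the gradient, up to constants that depend only on the density bounds. The lower bound is uniform in the degrees and extends to adaptive sampling and irregular estimators. It rests on a degree-free extension of Zygmund's $L\log L$ inequality. An example shows that the Hardy term can disappear when the weights interact with a continuous covariate.

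## 1 Introduction

Data fusion combines samples from several populations to learn about one target population. The general theory of Li and Luedtke (2023), extended by Graham et al. (2024), uses sources that share conditional distributions with the target. Li et al. (2023) also admit *weakly aligned* sources, whose conditional densities differ from the target's by a weight function with unknown finite-dimensional parameters. Their framework builds on the selection bias models of Gill et al. (1988), Qin (1998) and Gilbert (2000). They derive the efficiency bound for a given collection of sources and show that weak alignment typically lowers it.

This leaves open how far the bound can be lowered. Zhang and Chen (2023) and Chen (2026) fix the populations and let the auxiliary sample dominate. Harding et al. (2026) optimize sampling across sources that differ in subgroup composition. In the Monte Carlo literature the sampling distributions themselves are optimized, but their unnormalized densities are known (Geweke, 1989; Gelman and Meng, 1998; Chehab et al., 2023). We are not aware of a lower bound that covers every choice of sources when the weights must be estimated.

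We give such a bound for polynomial log weights, and show that it is sharp up to constants. The table describes the results, up to constants, when there is no covariate and the target density $q^0$ on $[0,1]$ is bounded above and below. Here $D$ is the gradient of the parameter, and standard errors are scaled by $\sqrt n$, where $n$ is the total sample size.

| Sources | Smallest standard error | Same, for a probability $\varepsilon\le 1/2$ | Minimax rate for an $\alpha$-Hölder density at a point |
|---|---|---|---|
| Aligned | $\Vert D\Vert_{L^2(Q^0)}$ | $\sqrt\varepsilon$ | $n^{-\alpha/(2\alpha+1)}$ |
| Unknown weights | $\Vert Dq^0\Vert_{H^1}$ | $\varepsilon\log(1/\varepsilon)$ | $n^{-1/2}\log n$ |
| Known weights | $\Vert D\Vert_{L^1(Q^0)}$ | $\varepsilon$ | $n^{-1/2}$ |

The first and last rows are essentially classical, and our contribution is the middle row. In its last entry, each unknown weight lies within a fixed small distance of one chosen by the analyst. Thus the gain from weak alignment is unbounded, and so is the cost of not knowing the weights.

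The main difficulty is uniformity in the degree. An exponentiated polynomial can approximate any importance sampling density, including an optimal one. We show that the same polynomials, as nuisance directions, always absorb enough of the score to prevent the optimal variance from being reached. This follows from an inequality for the Hilbert transform (Theorem 2), which appears to be new.

## 2 Notations and Assumptions

We study one factor of the likelihood in Li et al. (2023). We write $Y$ for their $Z_j$ and $X$ for its history $\bar Z_{j-1}$, and hold the other factors of the target distribution $Q^0$ fixed. Their efficiency bound is a sum over factors, so our lower bounds also apply to the full problem. The law of $X$ is $Q_X$, and $E$ denotes expectation under $Q^0$.

**Condition 1** *(Bounded density).* $Y\in[0,1]$, and its conditional density satisfies $\Lambda^{-1}\le q^0(y\mid x)\le\Lambda$.

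**Condition 2** *(Smooth parameter).* There is a $D$ in $\mathcal L:=\{h\in L^2(Q^0):E[h\mid X]=0\}$ such that $\frac{d}{d\theta}\psi(Q_\theta)|_{\theta=0}=E[Dh]$ whenever $h$ is bounded and $q_\theta(y\mid x)\propto q^0(y\mid x)e^{\theta h(x,y)}$.

Let $\mathrm{Pol}_c$ denote the real polynomials of degree at most $c$. For a polynomial $R$, let $\mu_R:=e^R/\int_0^1e^R$, which is a density on $[0,1]$.

**Condition 3** *(Polynomial weights).* In source $s$, $X$ has a law $\nu_s$ with $d\nu_s/dQ_X$ bounded away from zero and infinity, and
$$p_s(y\mid x)\propto q^0(y\mid x)e^{R_s(y)},\qquad R_s\in\mathrm{Pol}_{c_s},$$
where $c_s$ is known. No bound is required to hold uniformly in $s$.

A source with $c_s=0$ is aligned. The *target source* is the aligned source with $\nu_s=Q_X$. A *collection* $\delta$ assigns sampling probabilities $\delta_s$ to finitely many sources, at least one of which is aligned. Every collection satisfies the alignment and strong overlap conditions of Li et al. Polynomial log weights are the model in their appendix examples, where the source is held fixed as the degree grows. Here the source may change with the degree.

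Perturb $q^0$ as in Condition 2 and replace $R_s$ by $R_s-\theta T_s$. The score in source $s$ is $h-T_s$, centered given $X$. Scores for the law of $(S,X)$ are orthogonal to these and do not move $\psi$. Taking the supremum of the Cramér–Rao bounds gives the efficiency bound
$$V(\delta)=\sup_{h\in\mathcal L}\Big\{2E[Dh]-\sum_s\delta_sI_s(h)\Big\},\qquad I_s(h):=\min_{T\in\mathrm{Pol}_{c_s}}\int\mathrm{var}_{p_s(\cdot\mid x)}\{h(x,\cdot)-T\}\,\nu_s(dx).\tag{1}$$
When $R_s$ is known, the minimum is replaced by the value at $T=0$. We define $\sigma_{\rm al}$, $\sigma_{\rm kn}$ and $\sigma_{\rm wk}$ as the infimum of $V(\delta)^{1/2}$ over collections with, respectively, aligned sources only, known weights, and unknown weights.

Functions on $[0,1]$ are extended by zero, and $\|\cdot\|_1$ is the norm of $L^1(\mathbb R)$. The Hilbert transform and the Hardy norm are
$$Hf(y)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(t)}{y-t}\,dt,\qquad\|f\|_{H^1}=\|f\|_1+\|Hf\|_1 .$$
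The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $\asymp$ depend only on $\Lambda$.

## 3 Methods

We first turn the optimization over collections into a problem about scores. This step is a version of the duality of Elfving (1952).

**Lemma 1** *(Dual form of the best bound).* For any family $\mathfrak S$ of sources that contains the target source,
$$\inf_{\delta\text{ on }\mathfrak S}V(\delta)^{1/2}=\sup\{E[Dh]:h\in\mathcal L,\ I_s(h)\le1\text{ for all }s\in\mathfrak S\}.$$

We therefore need scores about which *no* source has much information. With known weights, such scores must be bounded, because a bimodal source can compare their values at any two points. With unknown weights there are many more. The next result supplies them.

**Theorem 2** *(A degree-free $L\log L$ inequality).* There is an absolute constant $C_0\ge1$ with the following property. If $c\ge0$, $R\in\mathrm{Pol}_c$, and a real function $a\in L^2[0,1]$ is orthogonal to $\mathrm{Pol}_c$, then
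$$\|Ha\|_1\le C_0\int_0^1|a|\log_+\big(|a|e^{-R}\big)+C_0\int_0^1e^R.\tag{2}$$

For $c=0$ this is the classical inequality of Zygmund (1959). In general, vanishing moments allow the entropy of $a$ to be measured against any exponentiated polynomial of the same degree, however concentrated it is. Adams (1982) studied the Hilbert transform of functions with vanishing moments in weighted $L^p$, for $1<p<\infty$.

Our proof belongs to the family of subharmonicity arguments for conjugate functions (Essén, 1984; Matsaev et al., 2002). It uses the fact that $H(Ra)=R\,Ha$. The idea of comparing $R$ with $\log|a+iHa|$ was suggested by the commutator of Rochberg and Weiss (1983).

Call $u$ *admissible* if it is bounded on $[0,1]$ and $u=H\gamma$ for some real $\gamma\in L^2(\mathbb R)$ with $|\gamma|\le1$. Admissible functions can have arbitrarily high logarithmic peaks.

**Lemma 3** *(The weight model absorbs admissible scores).* Let $K=2C_0$. For every admissible $u$, every $c\ge0$ and every $R\in\mathrm{Pol}_c$, there is a $T\in\mathrm{Pol}_c$ such that
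$$\int_0^1\exp(|u-T|/K)\,\mu_R\le4 .$$

To state the main result, define
$$f_D(y):=\int D(x,y)\,q^0(y\mid x)\,Q_X(dx),\qquad N(D):=E|D|+\|f_D\|_{H^1}.$$
The function $f_D$ is square integrable and has integral zero, so $N(D)$ is finite by (2) with $c=0$.

**Theorem 4** *(The limit of data fusion).* Under Conditions 1–3:

(a) $\sigma_{\rm al}=E\big[\{E(D^2\mid X)\}^{1/2}\big]$;

(b) $\sigma_{\rm kn}=E|D|$;

(c) $\kappa N(D)\le\sigma_{\rm wk}\le CN(D)$.

The upper bound in (c) holds using only sources with $c_s\in\{0,4\}$. When there is no covariate, $c_s\in\{0,2\}$ suffices.

Parts (a) and (b) are the analogues of Neyman allocation and of optimal self-normalized importance sampling (Geweke, 1989). Part (c) identifies the Hardy norm as the cost of estimating the weights that no choice of sources can avoid. It also shows that degrees above four improve the best bound by at most a constant factor.

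The lower bound is not an artifact of fixing the collection or of requiring regularity. Given a countable catalogue of sources, a *sampling rule* chooses the source of each observation as a possibly randomized function of the earlier observations.

**Theorem 5** *(Adaptive sampling and arbitrary estimators).* Suppose that Conditions 1–3 hold for a countable catalogue. There are a bounded $h$ and polynomials $T_s\in\mathrm{Pol}_{c_s}$ with the following property. Along the path with $q_\theta\propto q^0e^{\theta h}$ and log weights $R_s-\theta T_s$, every sequence of sampling rules and estimators based on $n$ observations satisfies
$$\liminf_{n\to\infty}\ \sqrt n\sup_{0\le\theta\le n^{-1/2}}E_\theta\big|\hat\psi_n-\psi(Q_\theta)\big|\ge\kappa N(D).$$

The requirement that the weights depend on the outcome alone cannot be dropped.

**Proposition 6** *(Interactions can remove the Hardy term).* Suppose that Conditions 1 and 2 hold and $X$ is uniform on $[0,1]$. In addition to the sources defining $\sigma_{\rm wk}$, allow sources whose log weight is an unknown polynomial of degree at most two in $x$ and four in $y$. The resulting infimum $\sigma_{\rm int}$ satisfies $E|D|\le\sigma_{\rm int}\le CE|D|$.

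In the construction, one mode of a source moves with $x$. Finitely many unknown coefficients cannot then conceal the relative heights of all the modes.

## 4 Illustration

In this section there is no covariate. For a nonnegative integrand, the three limits become three familiar divergences.

**Corollary 7** *(Means and rare events).* Suppose that Conditions 1 and 3 hold. Let $\psi=E[m(Y)]>0$, where $m\ge0$ is square integrable, and let $g=mq^0/\psi$. Then
$$\frac{\sigma_{\rm al}}\psi=\chi^2(g\,\|\,q^0)^{1/2},\qquad\frac{\sigma_{\rm kn}}\psi=\|g-q^0\|_1,\qquad1+\frac{\sigma_{\rm wk}}\psi\asymp1+\mathrm{KL}(g\,\|\,q^0).$$
In particular, if $\psi$ is the probability of any measurable set and equals $\varepsilon\le1/2$, then $\sigma_{\rm wk}\asymp\varepsilon\log(1/\varepsilon)$.

Weakly aligned sources can also change the rate of convergence. Fix $y_0\in[0,1]$ and $\alpha\in(0,1]$. Let $\mathcal F_\alpha$ be the set of densities on $[0,1]$ with $1/2\le q\le2$ and $|q(y)-q(y')|\le|y-y'|^\alpha$. From aligned data, the minimax rate for $q(y_0)$ is $n^{-\alpha/(2\alpha+1)}$ (Tsybakov, 2009).

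Suppose that the analyst chooses a countable catalogue of degrees $c_s$ and nominal polynomials $R_s^\circ\in\mathrm{Pol}_{c_s}$. The actual polynomials $R_s\in\mathrm{Pol}_{c_s}$ are unknown and satisfy $\|\mu_{R_s}-\mu_{R_s^\circ}\|_1\le\eta$. Define
$$\mathcal E_n(\eta):=\inf\ \sup_{q\in\mathcal F_\alpha,\ (R_s)}E_{q,(R_s)}|\hat q-q(y_0)|,$$
where the infimum is over catalogues, sampling rules and estimators, all of which may depend on $n$, $\alpha$ and $\eta$.

**Theorem 8** *(A density at a point).* For $n\ge n_0(\alpha)$ and all $0\le\eta\le1/20$,
$$\mathcal E_n(\eta)\asymp\frac1{\sqrt n}+\min\Big\{\eta,\frac{\log n}{\sqrt n}\Big\},$$
with constants that depend only on $\alpha$.

For fixed $\eta>0$, the rate is attained with one aligned source and $O(\log n)$ sources with quadratic log weights. The estimator multiplies estimated density ratios along a chain, as in the telescoping method of Rhodes et al. (2020). The lower bound shows that no other catalogue or estimator removes the logarithm.

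## 5 Discussion

Li et al. write their canonical gradient as a term for known weights plus a correction for estimating them. Theorem 4 shows what remains of these two contributions after the sources have been optimized. For polynomial log weights in the outcome, they become an $L^1$ norm and a Hardy norm, and the second can exceed the first by an arbitrarily large factor.

The upper bounds in Theorem 4, Proposition 6 and Corollary 7 concern efficiency bounds. The collections that approach them may depend on $Q^0$ and $\psi$, and we do not bound their size. We construct sources and estimators that work uniformly over a class of targets only in Theorem 8. It would be useful to find sharp constants, the best bound for a prescribed number of sources, and the corresponding norms for other weight families.

# Appendix

## A Proof of Lemma 1

Each $I_s$ is a continuous nonnegative quadratic form on $\mathcal L$. For the target source it equals $\|h\|^2:=E[h^2]$. Let $M$ be the supremum in the lemma. By homogeneity,
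$$\sup_h\{2E[Dh]-\sup_sI_s(h)\}=M^2,$$
so $V(\delta)\ge M^2$ for every collection.

Conversely, fix $\epsilon\in(0,1)$. For a finitely supported probability vector $\delta$ on $\mathfrak S$, let
$$\Phi(\delta,h)=2E[Dh]-\epsilon\|h\|^2-(1-\epsilon)\sum_s\delta_sI_s(h).$$
Then $\sup_h\Phi(\delta,h)$ is the efficiency bound of a collection. The supremum may be restricted to the weakly compact ball $\|h\|\le2\|D\|/\epsilon$, since $\Phi$ is negative outside it. The function $\Phi$ is affine in $\delta$, and concave and weakly upper semicontinuous in $h$. Under these conditions the minimax theorem of Fan (1953) gives
$$\inf_\delta\sup_h\Phi=\sup_h\inf_\delta\Phi\le M^2/(1-\epsilon).$$
Let $\epsilon\to0$. ∎

## B Proof of Theorem 2

No constant in this section depends on $\Lambda$, $c$ or $R$. For $\zeta\in\mathbb C$ and $t\in\mathbb R$, define
$$U(\zeta,t):=\int_0^\infty\log\Big|1+\frac{\zeta^2(t-\log\lambda)^2}{\lambda^2}\Big|\,d\lambda .$$
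Let $U^+$ be the same integral with $\log_+$ in place of $\log$. Rescaling $\lambda$ gives
$$U(b\zeta,t+\log b)=b\,U(\zeta,t),\qquad b>0,\tag{3}$$
and likewise for $U^+$. When $|\zeta|=1$, the integrand is at most $\log(1+2t^2/\lambda^2)+\log(1+2\log^2\lambda/\lambda^2)$. Together with (3), this gives
$$U^+(\zeta,t)\le C|\zeta|\big(1+\big|t-\log|\zeta|\big|\big).\tag{4}$$
The key property is that $U$ is negative when $\zeta$ is nearly imaginary and $e^t$ is much smaller than $|\zeta|$.

**Lemma S1.** There is a $W_0$ such that $U(\zeta,-W)\le4\pi W|\mathrm{Re}\,\zeta|-1$ whenever $|\zeta|=1$ and $W\ge W_0$.

*Proof.* Since $U$ is even in $\zeta$, write $\zeta=e^{i\vartheta}$ with $|\vartheta|\le\pi/2$. Put $g(\tau)=\log|1+\zeta^2/\tau^2|$. Then
$$|g(\tau)|\le g^*(\tau):=\log(1+\tau^{-2})+\big|\log|1-\tau^{-2}|\big|,$$
and $g^*(\tau)(1+|\log\tau|)$ is integrable on $(0,\infty)$. The classical Mellin integral
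$$\int_0^\infty\tau^{r-1}g(\tau)\,d\tau=\frac{\pi\cos(r\vartheta)}{r\sin(\pi r/2)},\qquad0<r<2,$$
and its derivative at $r=1$ give
$$\int_0^\infty g=\pi\cos\vartheta,\qquad\int_0^\infty g(\tau)\log\tau\,d\tau=-\pi(\cos\vartheta+\vartheta\sin\vartheta)\le-\pi.\tag{5}$$

Take $W\ge2$ and set $m=W+\log\lambda$. Substituting $\lambda=e^{-W}v$ shows that the range $m<2$ contributes to $U(\zeta,-W)$ at most
$$e^{-W}\int_0^{e^2}\log\big(1+e^{2W}v^{-2}\log^2v\big)\,dv\le CWe^{-W}.$$

On the range $m\ge2$, the variable $\tau=\lambda/m$ increases from $\tau_0=e^{2-W}/2$ to infinity. This range contributes $\int_{\tau_0}^\infty gJ$, where
$$J(\tau)=\frac{d\lambda}{d\tau}=\frac{m^2}{m-1},\qquad\frac{dJ}{d\log\tau}=\frac{m^2(m-2)}{(m-1)^3}\in[0,2].$$
We have $m-\log m=W+\log\tau$. At $\tau=1$ this gives $m\le2W$, so $J(1)\le4W$. It also shows that $m\to\infty$ as $W\to\infty$, locally uniformly in $\tau$. Hence $J(\tau)-J(1)\to\log\tau$, while $|J(\tau)-J(1)|\le2|\log\tau|$.

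Because $\tau_0\le1/2$, we have $g\ge0$ on $(0,\tau_0)$. Dominated convergence with the majorant $g^*$ now gives, uniformly in $\zeta$,
$$\int_{\tau_0}^\infty gJ\le J(1)\int_0^\infty g+\int_0^\infty g(\tau)\log\tau\,d\tau+o(1).$$
By (5), $U(\zeta,-W)\le4\pi W\cos\vartheta-\pi+o(1)$. ∎

**Lemma S2.** Let $L$ be an integrable random variable. There is a $C$, depending only on its law, such that for all $\zeta$ and $t$,
$$\mathbb E\,U(\zeta,t+L)\le-\tfrac14|\zeta|+C|\mathrm{Re}\,\zeta|\log_+\big(|\mathrm{Re}\,\zeta|e^{-t}\big)+Ce^t.$$

*Proof.* The case $\zeta=0$ is trivial, so by (3) we may take $|\zeta|=1$. Write $b=|\mathrm{Re}\,\zeta|$, and first let $t=-W$ with $W\ge0$.

On the event $W-L\ge W_0$, Lemma S1 bounds $U(\zeta,t+L)$ by $4\pi(W+|L|)b-1$. On its complement, (4) gives the bound $C(1+W_0+|L|)$. The probability of the complement tends to zero as $W\to\infty$. So there is a $W_1$ such that
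$$\mathbb E\,U(\zeta,-W+L)\le8\pi Wb-\tfrac12,\qquad W\ge W_1 .$$
If $b\le e^{-W/2}$, then $8\pi Wb\le1/4$ after increasing $W_1$. Otherwise $W\le2\log_+(be^W)$. This proves the claim for $t\le-W_1$. For $t>-W_1$, (4) bounds the left side by $C(1+|t|)$, which is at most $C'e^t-1/4$. ∎

*Proof of Theorem 2.* The functions in $C_c^\infty(0,1)$ that are orthogonal to $\mathrm{Pol}_c$ are dense in the orthogonal complement of $\mathrm{Pol}_c$, because that complement has finite codimension. The right side of (2) is continuous on $L^2$, and the left side is lower semicontinuous by Fatou's lemma. We may therefore assume that $a\in C_c^\infty(0,1)$. Define
$$F(z)=\frac i\pi\int_0^1\frac{a(y)}{z-y}\,dy,\qquad z\in\mathbb C\setminus[0,1].$$
This function has continuous boundary values, equal to $a+iHa$ from above and $-a+iHa$ from below. On the real line, $F$ denotes the former. The two boundary values of $F^2$ are complex conjugates. The vanishing moments give
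$$F(z)=O(|z|^{-c-2})\quad\text{as }z\to\infty.\tag{6}$$

*Step 1: the half-plane.* For $\lambda>0$, the function $G=1+F^2(R-\log\lambda)^2/\lambda^2$ is bounded and holomorphic in the upper half-plane. By (6), $G(z)=1+O(|z|^{-4})$. The Poisson–Jensen inequality gives
$$\pi b\log|G(ib)|\le\int_{\mathbb R}\frac{b^2}{y^2+b^2}\log|G(y)|\,dy.$$
Let $b\to\infty$, applying monotone convergence to the positive and negative parts. We obtain $\int_{\mathbb R}\log|G|\ge0$. Integrating in $\lambda$ yields
$$\int_{\mathbb R}U(F(y),R(y))\,dy\ge0.\tag{7}$$
The order of integration may be exchanged because the positive part is integrable, by (4) and (6).

*Step 2: the exterior of the interval.* We have no control of $R$ outside $[0,1]$, so we transfer that part of (7) to the interval. For real $\xi\notin[0,1]$, put
$$\rho_\xi(z)=\frac{z(1-z)}{\xi(\xi-1)}.$$
Then $\rho_\xi(\xi)=-1$, and $\rho_\xi>0$ on $(0,1)$. The harmonic measure of $(\mathbb C\cup\{\infty\})\setminus[0,1]$ at $\xi$, with the two sides of the slit added together, has density
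$$\omega_\xi(y)=\frac{\rho_\xi(y)^{-1/2}}{\pi|\xi-y|}.$$
This is the image of the Poisson kernel of the disc under $w\mapsto\frac12+\frac14(w+w^{-1})$.

By (6), the function $1+\rho_\xi^2F^2(R-\log\lambda)^2/\lambda^2$ is bounded and holomorphic on the slit domain, including at infinity. Its modulus is the same on both sides of the slit. Apply the Poisson–Jensen inequality at $\xi$, integrate in $\lambda$, and use (3). The result is
$$U(F(\xi),R(\xi))\le\int_0^1U\big(F(y),R(y)-\log\rho_\xi(y)\big)\,\rho_\xi(y)\,\omega_\xi(y)\,dy.\tag{8}$$

Fix $y\in(0,1)$ and put $v=1/\rho_\xi(y)$. The points $\xi>1$ and $1-\xi$ give the same $v$, and
$$\Big(\frac1{\xi-y}+\frac1{\xi-1+y}\Big)d\xi=\frac{(2\xi-1)\,d\xi}{y(1-y)(1+v)}=\frac{dv}{1+v}.$$
Hence the measure $\rho_\xi(y)\omega_\xi(y)\,d\xi$ on $\mathbb R\setminus[0,1]$ is carried to
$$\frac{dv}{\pi\sqrt v\,(1+v)},\qquad v>0.\tag{9}$$
This is a probability measure, and it does not depend on $y$.

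*Step 3: conclusion.* Let $L$ equal $0$ with probability $1/2$, and otherwise equal $\log v$ with $v$ drawn from (9). Then $L$ is integrable and has a fixed law. Integrate (8) in $\xi$, which is again justified by (4), and substitute in (7). This gives
$$\int_0^1\mathbb E\,U(F(y),R(y)+L)\,dy\ge0.$$
Since $\mathrm{Re}\,F=a$, Lemma S2 implies
$$\int_0^1|F|\le C\int_0^1|a|\log_+(|a|e^{-R})+C\int_0^1e^R.$$
Finally, $\rho_\xi F$ is bounded and holomorphic on the slit domain, so $|F(\xi)|\le\int_0^1|F|\rho_\xi\omega_\xi$. By (9), the integral of $|F|$ outside $[0,1]$ is at most $\int_0^1|F|$. As $|Ha|\le|F|$, this proves (2). ∎

## C Proof of Lemma 3

Add a constant to $R$ so that $e^R=\mu_R$. Let $T$ minimize $\int\cosh\{(u-T)/K\}\mu_R$ over $\mathrm{Pol}_c$. A minimizer exists because the objective is continuous and coercive. Put $r=(u-T)/K$. The first-order conditions state that $a=\mu_R\sinh r$ is orthogonal to $\mathrm{Pol}_c$.

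The antisymmetry of $H$, Theorem 2 and the bound $\log_+|\sinh r|\le|r|$ give
$$K\int r\sinh r\,\mu_R=\int au=-\int\gamma\,Ha\le C_0\int r\sinh r\,\mu_R+C_0.$$
Thus $\int r\sinh r\,\mu_R\le1$. The lemma follows from $e^{|r|}\le2\cosh r\le2+2r\sinh r$. ∎

## D Proofs of Theorems 4 and 5

### D.1 Lower bounds for unknown weights

Let $u$ be admissible, let $|v(x,y)|\le1$, and put $h=u+v$. For each source, choose $T_s$ by Lemma 3, taking $T_s=0$ if $u=0$. Write $g_s=h-T_s$. Condition 1 gives
$$\Lambda^{-2}\mu_{R_s}\le p_s(\cdot\mid x)\le\Lambda^2\mu_{R_s}.\tag{10}$$
Therefore $E_s[e^{|g_s|/K}\mid x]\le4e\Lambda^2$, where $E_s$ denotes expectation in source $s$.

Along the path with $q_\theta\propto q^0e^{\theta h}$ and log weights $R_s-\theta T_s$, the source density is $p_{s,\theta}\propto p_se^{\theta g_s}$. For $|\theta|\le1/K$, conditionally on $x$,
$$\mathrm{KL}(p_s\,\|\,p_{s,\theta})=\log E_se^{\theta g_s}-\theta E_sg_s\le E_s[e^{\theta g_s}-1-\theta g_s]\le\theta^2K^2E_se^{|g_s|/K}.$$
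Also $g_s^2\le2K^2e^{|g_s|/K}$. With $C_1=8e\Lambda^2K^2$, every source thus satisfies
$$I_s(h)\le C_1,\qquad\mathrm{KL}(p_s\,\|\,p_{s,\theta})\le C_1\theta^2.\tag{11}$$

Choose $\gamma\in C_c^\infty(\mathbb R)$ with $|\gamma|\le1$ and $-\int\gamma Hf_D\ge\frac12\|Hf_D\|_1$. Take $u=H\gamma$ and $v=\mathrm{sign}\,D$. Since $\|f_D\|_1\le E|D|$,
$$E[Dh]=\int f_Du+E|D|\ge\tfrac12N(D).$$
Centering $h$ given $X$ changes neither $E[Dh]$ nor $I_s(h)$. Lemma 1 now gives $\sigma_{\rm wk}\ge N(D)/(2\sqrt{C_1})$.

For Theorem 5, take $\theta_n=(2C_1n)^{-1/2}$. By (11) and the chain rule, the laws of the data at $0$ and $\theta_n$ have divergence at most $1/2$ under any sampling rule. By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimator, the two-point bound gives
$$\max_{\theta\in\{0,\theta_n\}}E_\theta|\hat\psi_n-\psi(Q_\theta)|\ge\tfrac14|\psi(Q_{\theta_n})-\psi(Q^0)|.\tag{12}$$
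By Condition 2, the right side is $\frac14\theta_n\{E[Dh]+o(1)\}$. This proves Theorem 5. ∎

### D.2 Two lemmas on oscillation

Define the seminorm $\|u\|_*^2=\sup_J|J|^{-1}\int_J(u-u_J)^2$, where $J$ ranges over subintervals of $[0,1]$ and $u_J$ is the average of $u$ on $J$. We use Fefferman's inequality (Fefferman and Stein, 1972). Applied to the even periodic extension of $u$, it states that for $f\in L^2[0,1]$ with $\int f=0$,
$$\Big|\int fu\Big|\le C\|u\|_*\|f\|_{H^1}.\tag{13}$$

**Lemma S3** *(Two modes).* Let $g$ be a function on $[0,1]$ that is bounded away from zero and infinity, and let $v\in L^2[0,1]$. Suppose that, for every $R\in\mathrm{Pol}_4$, $v$ has variance at most $B^2$ under the density proportional to $ge^R$. Then $v$ is almost everywhere within $B$ of a constant.

*Proof.* Let $y_1\ne y_2$ be interior Lebesgue points of $g$, $gv$ and $gv^2$. Choose $b$ with $g(y_1)e^{by_1}=g(y_2)e^{by_2}$, and set $R(y)=by-A(y-y_1)^2(y-y_2)^2$.

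As $A\to\infty$, the kernel $\sqrt Ae^{-A(y-y_1)^2(y-y_2)^2}$ places equal limiting mass at $y_1$ and $y_2$. It is dominated by a multiple of the sum of two Gaussian approximate identities centered at these points. The variance of $v$ therefore tends to $\{v(y_1)-v(y_2)\}^2/4$. Hence $|v(y_1)-v(y_2)|\le2B$. ∎

The next lemma uses the argument of Campanato (1964).

**Lemma S4** *(One mode).* Suppose that $\int_0^1u^2\le B^2$ and that, for each $R\in\mathrm{Pol}_2$, some $T\in\mathrm{Pol}_4$ has $\mathrm{var}_{\mu_R}(u-T)\le B^2$. Then $\|u\|_*\le CB$, where $C$ is absolute.

*Proof.* Given an interval $J$, take $R(y)=-(y-y_J)^2/|J|^2$ with $y_J\in J$. Then $\mu_R\ge1/(5|J|)$ on $J$. So there is a $T_J\in\mathrm{Pol}_4$ with $|J|^{-1}\int_J(u-T_J)^2\le5B^2$. We may take $T_{[0,1]}=0$.

Choose intervals $J=J_0\subset\dots\subset J_k=[0,1]$ with $|J_l|=\min(2^l|J|,1)$. The quartic $T_{J_l}-T_{J_{l+1}}$ has root mean square at most $CB$ on $J_l$. By equivalence of norms, its derivative is at most $CB/|J_l|$ there. Summing over $l<k$ gives $|T_J'|\le CB/|J|$ on $J$. Thus $T_J$ varies by at most $CB$ on $J$, which proves the claim. ∎

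### D.3 The remaining parts of Theorem 4

We apply Lemma 1 in each case.

*Part (a).* The law $\nu_s$ can place nearly all its mass on any set of positive measure. The constraints are therefore equivalent to $E[h^2\mid X]\le1$ almost surely. The conditional Cauchy–Schwarz inequality, with its case of equality, gives the result.

*Part (b).* The centered version of $\mathrm{sign}\,D$ satisfies all the constraints, so $\sigma_{\rm kn}\ge E|D|$.

Conversely, the constraints imply that, for almost every $x$, $h(x,\cdot)$ has variance at most one under the density proportional to $q^0(\cdot\mid x)e^R$. This holds simultaneously for all $R\in\mathrm{Pol}_4$ with rational coefficients, and hence for all $R\in\mathrm{Pol}_4$ by continuity. Lemma S3 and $E[D\mid X]=0$ give $E[Dh]\le E|D|$.

*Upper bound in (c).* Let $h\in\mathcal L$ satisfy $I_s(h)\le1$ for all sources with $c_s\in\{0,4\}$. Define
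$$u(y)=\int h(x,y)\,Q_X(dx),\qquad v=h-u.$$
The target source gives $E[h^2]\le1$, so $\int_0^1u^2\le\Lambda$.

Fix $R\in\mathrm{Pol}_4$ and a set $A$ with $Q_X(A)>0$. Consider the source with log weight $R$ and covariate law
$$\nu_A=\tfrac12Q_X+\tfrac12Q_X(\cdot\mid A).$$
By (10), there is a single $T\in\mathrm{Pol}_4$ for which $\mathrm{var}_{\mu_R}\{h(x,\cdot)-T\}$ has mean at most $2\Lambda^2$ under both $Q_X$ and $Q_X(\cdot\mid A)$. Convexity of the variance, followed by the identity $v=(h-T)-(u-T)$, gives
$$\mathrm{var}_{\mu_R}(u-T)\le2\Lambda^2,\qquad\int\mathrm{var}_{\mu_R}\{v(x,\cdot)\}\,Q_X(dx\mid A)\le8\Lambda^2.$$

The first inequality and Lemma S4 show that $\|u\|_*\le C$. Since $A$ is arbitrary, the second shows that $\mathrm{var}_{\mu_R}\{v(x,\cdot)\}\le8\Lambda^2$ for almost every $x$. As in (b), this holds simultaneously for all $R\in\mathrm{Pol}_4$. By Lemma S3, $v(x,\cdot)$ is within $\sqrt8\Lambda$ of a constant. Using (13),
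$$E[Dh]=\int f_Du+E[Dv]\le C\|f_D\|_{H^1}+\sqrt8\,\Lambda\,E|D|.$$
When there is no covariate, $v=0$, and sources with $c_s\in\{0,2\}$ already supply the hypotheses of Lemma S4. ∎

## E Proof of Proposition 6

For the additional sources, (1) holds with $T$ ranging over the bivariate polynomials in the statement, and Lemma 1 is unchanged. The score $\mathrm{sign}\,D$ gives $\sigma_{\rm int}\ge E|D|$.

Now let $h$ satisfy all the constraints, and write $h=u+v$ as in Section D.3. We know that $\|u\|_*$, $\int u^2$ and the oscillation of $v(x,\cdot)$ are bounded by $C$. It suffices to show that $|u|\le C$ almost everywhere. By reflection, it is enough to do so on $[1/2,1]$.

Fix $\tau\in(0,1/4)$ and a set $A\subset[1/2,1]$ of positive measure. Use the source with covariate law $\nu_A$ and log weight $R(x,y)=-y^2(y-x)^2/\tau^2$. There is a polynomial $T(x,y)$ such that
$$\int d(x)^2\,\nu_A(dx)\le C,\qquad d(x)^2:=\mathrm{var}_{\mu_{R(x,\cdot)}}\{u-T(x,\cdot)\}.$$

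For $x\ge1/2$, the density $\mu_{R(x,\cdot)}$ is at least $\kappa/\tau$ on both $[0,\tau]$ and $[x-\tau,x]$. On these two intervals, $u-T(x,\cdot)$ is therefore within $Cd(x)$ of a common constant in root mean square. Since $\|u\|_*\le C$, the quartic $T(x,\cdot)$ varies by at most $C\{1+d(x)\}$ on each interval. Writing $\bar u(x)=\tau^{-1}\int_{x-\tau}^xu$, we obtain
$$|\bar u(x)-G(x)|\le C\{1+d(x)\},\qquad G(x):=\bar u(\tau)+T(x,x)-T(x,0).$$

The polynomial $G$ has degree at most six. Because $\nu_A\ge Q_X/2$ and $\int_{1/2}^1\bar u^2\le\int u^2$, its norm in $L^2[1/2,1]$ is at most $C$. Hence $|G|\le C$ on $[1/2,1]$. The other half of $\nu_A$ now gives $|A|^{-1}\int_A\bar u^2\le C$. Let $\tau\to0$ and use that $A$ is arbitrary. ∎

## F Proof of Corollary 7

Here $D=m-\psi$ and $f_D=\psi(g-q^0)$, so the two equalities follow from Theorem 4. The divergence $\mathrm{KL}(g\,\|\,q^0)$ differs from $\int g\log_+g$ by at most $C$. It remains to show that
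$$1+\|g-q^0\|_{H^1}\asymp1+\int g\log_+g,$$
which is a form of the theorems of Zygmund and of Stein (1969).

The upper bound is (2) with $c=0$ and $R=0$. For the lower bound, let $\mathsf Mg$ be the uncentered maximal function of $g$. Coifman and Rochberg (1980) show that $\|\log\mathsf Mg\|_*$ is bounded by an absolute constant. We have $\mathsf Mg\ge\max(g,1)$ almost everywhere on $[0,1]$, and the weak type inequality gives $\int_0^1\log\mathsf Mg\le C$. By (13),
$$\int g\log_+g-C\le\int(g-q^0)\log\mathsf Mg\le C\|g-q^0\|_{H^1}.$$
For a set of probability $\varepsilon\le1/2$, the divergence is $\log(1/\varepsilon)$. Moreover, $\sigma_{\rm wk}\ge\sigma_{\rm kn}=2\varepsilon(1-\varepsilon)\ge\varepsilon$, so the additive constants can be dropped. ∎

## G Proof of Theorem 8

Constants in this section depend only on $\alpha$, and $n$ is sufficiently large.

### G.1 Lower bound

Fix a catalogue. We use the paths of Section D.1 through $q^0\equiv1$ and $R_s=R_s^\circ$. The bound (12) applies to $\psi(Q)=q(y_0)$ with any $0\le\theta\le(2C_1n)^{-1/2}$ in place of $\theta_n$.

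First take $u=0$ and $v(y)=\cos\{2\pi(y-y_0)\}$. The weights do not move, $q_{\theta_n}\in\mathcal F_\alpha$, and $q_{\theta_n}(y_0)-1\sim\theta_n$. Hence $\mathcal E_n(\eta)\ge\kappa n^{-1/2}$.

Next take $v=0$ and
$$u(y)=\frac14\log\frac{(y-y_0)^2+1}{(y-y_0)^2+n^{-1/2}},\qquad\theta=\kappa\min\Big\{n^{-1/2},\frac\eta{\log n}\Big\}.$$
The function $u$ is the real part on $\mathbb R$ of $\frac12\log\{(z-y_0+i)/(z-y_0+in^{-1/4})\}$. The latter belongs to $H^2$ of the upper half-plane, and its imaginary part is at most $\pi/4$ in absolute value. So $u$ is admissible. It also satisfies
$$0\le u\le u(y_0)=\tfrac18\log n,\qquad|u'|\le n^{1/4},\qquad\int_0^1u\le\pi/2.$$
Consequently $q_\theta\in\mathcal F_\alpha$ and $q_\theta(y_0)-1\ge\theta(\log n)/10$.

We check that the perturbed weights are allowed. The ratio of $\mu_{R_s^\circ-\theta T_s}$ to $p_{s,\theta}$ lies between $e^{-\theta u(y_0)}$ and $e^{\theta u(y_0)}$, and $p_{s,0}=\mu_{R_s^\circ}$. By (11) and Pinsker's inequality,
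$$\|\mu_{R_s^\circ-\theta T_s}-\mu_{R_s^\circ}\|_1\le\theta\log n+\sqrt{2C_1}\,\theta\le\eta$$
when $\kappa$ is small. Now (12) gives $\mathcal E_n(\eta)\ge\theta(\log n)/40$. The two lower bounds together have the stated order.

### G.2 The upper bound $C(n^{-1/2}+\eta)$

Let $J\subset[0,1]$ be an interval of length $n^{-1/(2\alpha)}$ that contains $y_0$. Choose a continuous function that dominates $1+\mathbb 1_J/|J|$ and has integral at most three. Approximating its logarithm uniformly by a polynomial $R^\circ$ gives
$$\mu^\circ:=\mu_{R^\circ}\ge\tfrac14(1+\mathbb 1_J/|J|).$$

Draw all observations from this source. The functions $g_1=\mathbb 1_J/(|J|\mu^\circ)$ and $g_2=1/\mu^\circ$ are bounded by four. With $Z=\int q\mu_R\in[1/2,2]$, their expectations are
$$Z^{-1}\{q(y_0)+O(n^{-1/2}+\eta)\}\quad\text{and}\quad Z^{-1}\{1+O(\eta)\}.$$
The ratio of their sample means, clipped to $[1/2,2]$, therefore has risk at most $C(n^{-1/2}+\eta)$.

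### G.3 The upper bound $Cn^{-1/2}\log n$

*The sources.* Let $k=\lceil(2/\alpha)\log_2n\rceil$. Choose nested intervals $[0,1]=J_0\supset\dots\supset J_{k+1}\ni y_0$ with $|J_s|=2^{-s}$. Source $0$ is aligned. For $1\le s\le k$, take $c_s=2$ and $R_s^\circ(y)=-4^s(y-y_0)^2$.

On $J_s$ we have $1/5\le2^{-s}\mu_{R_s^\circ}\le3$. Since $\eta\le1/20$, the ratio $\mu_{R_s}/\mu_{R_s^\circ}$ lies in $[1/2,3/2]$ on at least half of $J_s$. Its logarithm is a quadratic, so by the Remez inequality it is bounded by an absolute constant on all of $J_s$.

Put $p_{k+1}=q\mathbb 1_{J_{k+1}}/\int_{J_{k+1}}q$. Then $p_s\asymp2^s$ on $J_s$ for $0\le s\le k+1$. For $s\ge1$, the function $G_s=\log(p_s/p_{s-1})$ is a quadratic on $J_s$, because $q$ cancels. It is bounded there by an absolute constant $B$. Moreover,
$$\log q(y_0)=\log p_{k+1}(y_0)-\sum_{s=1}^{k+1}G_s(y_0),\qquad p_{k+1}=2^{k+1}\{1+O(n^{-2})\}\text{ on }J_{k+1}.\tag{14}$$

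*The estimator.* Let $m=\lfloor n/(2k+2)\rfloor$. For each $s=1,\dots,k+1$, draw fresh samples $Y_1,\dots,Y_m\sim p_{s-1}$ and $Y_1',\dots,Y_m'\sim p_s$. In place of draws from $p_{k+1}$, simulate uniform variables on $J_{k+1}$. By (14), this substitution changes the law of the data by $O(1/n)$ in total variation. The final estimator is bounded, so we may ignore the substitution.

Let $\hat G_s$ minimize
$$\ell_s(G)=\frac1m\sum_{i=1}^m\big\{\mathbb 1_{J_s}(Y_i)e^{G(Y_i)}-\mathbb 1_{J_s}(Y_i')G(Y_i')\big\}$$
over quadratics with $\sup_{J_s}|G|\le B+1$. Let $\hat q$ be $2^{k+1}\exp\{-\sum_s\hat G_s(y_0)\}$, clipped to $[1/2,2]$.

*Its risk.* Rescale $J_s$ to $[0,1]$ and identify quadratics with their coefficient vectors. On the constraint set, the summands of $\ell_s$ have uniformly bounded derivatives up to order three. The gradient $\nabla\ell_s(G_s)$ has mean zero. The expected Hessian $\Sigma_s$ at $G_s$ has eigenvalues at least $\kappa$, because $p_s\asymp2^s$ on $J_s$. Define
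$$\Delta_s=|\nabla\ell_s(G_s)|+\|\nabla^2\ell_s(G_s)-\Sigma_s\|.$$
The mean of $\Delta_s^2$ is at most $C/m$.

Throughout the constraint set, $\nabla^2\ell_s(G)\succeq e^{-2B-1}\nabla^2\ell_s(G_s)$. So if $\Delta_s$ is below a small constant, $\ell_s$ is strongly convex and $|\hat G_s-G_s|\le C\Delta_s$. The minimizer is then interior, and a Taylor expansion of $\nabla\ell_s(\hat G_s)=0$ gives
$$\big|\hat G_s-G_s+\Sigma_s^{-1}\nabla\ell_s(G_s)\big|\le C\Delta_s^2.$$
If $\Delta_s$ exceeds that constant, the same inequality holds because its left side is bounded.

The linear terms are centered and independent across $s$. By (14), the risk of $\hat q$ is at most
$$C\big(\sqrt{k/m}+k/m+1/n\big)\le Cn^{-1/2}\log n.$$
Taking the better of this estimator and the one in Section G.2 completes the proof. ∎

## References

Adams, E. (1982). On weighted norm inequalities for the Hilbert transform of functions with moments zero. *Trans. Amer. Math. Soc.* 272, 487–500.

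Campanato, S. (1964). Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 137–160.

Chehab, O., Hyvärinen, A. and Risteski, A. (2023). Provable benefits of annealing for estimating normalizing constants. arXiv:2310.03902.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Coifman, R. R. and Rochberg, R. (1980). Another characterization of BMO. *Proc. Amer. Math. Soc.* 79, 249–254.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 255–262.

Essén, M. (1984). A superharmonic proof of the M. Riesz conjugate function theorem. *Ark. Mat.* 22, 241–249.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Fefferman, C. and Stein, E. M. (1972). $H^p$ spaces of several variables. *Acta Math.* 129, 137–193.

Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* 13, 163–185.

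Geweke, J. (1989). Bayesian inference in econometric models using Monte Carlo integration. *Econometrica* 57, 1317–1339.

Gilbert, P. B. (2000). Large sample theory of maximum likelihood estimates in semiparametric biased sampling models. *Ann. Statist.* 28, 151–194.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* 16, 1069–1112.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Harding, M. O., Singh, V. and Kandasamy, K. (2026). Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894.

Li, S., Gilbert, P. B., Duan, R. and Luedtke, A. (2023). Data fusion using weakly aligned sources. arXiv:2308.14836.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* 110, 1041–1054.

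Matsaev, V., Ostrovskii, I. and Sodin, M. (2002). Variations on the theme of Marcinkiewicz' inequality. *J. Anal. Math.* 86, 289–317.

Qin, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* 85, 619–630.

Rhodes, B., Xu, K. and Gutmann, M. U. (2020). Telescoping density-ratio estimation. *Advances in Neural Information Processing Systems* 33.

Rochberg, R. and Weiss, G. (1983). Derivatives of analytic families of Banach spaces. *Ann. of Math.* 118, 315–347.

Stein, E. M. (1969). Note on the class $L\log L$. *Studia Math.* 32, 305–310.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.
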